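# Uniform Local Convergence of Sequential Quadratic Programming with Complementarity Constraints: The Sharp Bound $\kappa<2^{-m}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential quadratic programming with complementarity constraints (SQPCC) converges locally to a regular S-stationary point of a mathematical program with complementarity constraints (MPCC), even without strict complementarity. We ask whether the convergence region survives small perturbations of the problem, as it does for classical SQP. The answer depends on the number $m$ of complementarity pairs in which both functions and both multipliers vanish. Suppose that the Hessian $A$ of the Lagrangian and its positive definite approximation $B$ satisfy $A\preceq(1+\kappa)B$. If $\kappa<2^{-m}$, then SQPCC with a warm-started pivoting rule converges to a local minimizer of every nearby problem, from a fixed neighborhood and with a uniform iteration bound. The constant $2^{-m}$ is optimal for every $m\geq1$. Above it, an arbitrarily small perturbation can force the method to cycle while every subproblem has a unique S-stationary point, so that no subproblem solver can help. Cycling occurs even for uniformly well-conditioned, strongly convex objectives with an exponentially small Hessian error. We also show that globally solved subproblems can cause cycling with the exact Hessian, and that solving only one branch per iteration restores the classical condition $\kappa<1$.

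## 1 Introduction

We consider a family of MPCCs depending on a parameter $p\in\mathbb R^{n_p}$:

$$
\min_{w\in\mathbb R^n} f(w,p)\quad\text{s.t.}\quad h(w,p)=0,\quad g(w,p)\le0,\quad 0\le G(w,p)\perp H(w,p)\ge0. \tag{1}
$$

All functions are twice continuously differentiable, and $p=0$ is the nominal parameter. For fixed $p$, the SQPCC method of Scholtes [17] linearizes $h,g,G,H$ at the iterate $w^k$ and keeps the complementarity relation. With the objective $\nabla_wf(w^k,p)^\top\Delta+\frac12\Delta^\top B^k\Delta$, this gives a quadratic program with complementarity constraints (QPCC). An *SQPCC sequence* is obtained by choosing an S-stationary point $\Delta w^k$ of each QPCC, setting $w^{k+1}=w^k+\Delta w^k$, and taking over the QPCC multipliers.

Nurkanović [13] showed that, near an S-stationary point $\bar z$ satisfying MPCC–LICQ and MPCC–SSOSC, a convergent SQPCC sequence exists. Besides a Lipschitz condition with constant $\omega$, the result requires the Hessian error to stay below $1/(3\gamma)$, where $\gamma$ measures the sensitivity of the branch problems. Unlike the analysis in [17], it allows *fully degenerate* pairs, in which both functions and both multipliers vanish. Their number is denoted by $m$ throughout. The condition PULSC introduced in [13] means that $m=0$.

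That theorem concerns one fixed problem. In parametric applications such as model predictive control, the solution of one problem initializes the method for a slightly different one. For strongly regular nonlinear programs (NLPs) this is harmless, since Newton's method converges from a neighborhood independent of the parameter [2, 15]. For MPCCs, a solution with $m\geq1$ may split into $2^m$ local minimizers that merge as $p\to0$. Applying [13] to one of them gives a radius that depends on $p$. We therefore ask:

> *Is there an $\varepsilon>0$ such that, for every $\|p\|<\varepsilon$ and every starting point within distance $\varepsilon$ of $\bar z$, at least one SQPCC sequence converges to an S-stationary point of (1)?*

If so, we say that SQPCC *converges uniformly* near $\bar z$, and we call $\varepsilon$ a *uniform radius*.

For NLPs with a fixed active set, the admissible Hessian error is well understood. A positive definite approximation $B$ gives a local contraction exactly when $0\prec A\prec2B$ on the null space of the active constraints. This is Bock's condition $\kappa<1$ [1]; see also [12]. It applies to each branch of an MPCC, but it does not control steps that cross many branches.

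The closest parametric result for SQPCC is due to Nurkanović, Pozharskiy and Diehl [14]. They give conditions under which the error of path-following schemes remains bounded across jumps of the solution. A bounded error does not exclude the cycles found below. Leyffer and Munson [9] showed that some SQPCC sequences converge to points that are not S-stationary, and [13] excludes this by an assumption on the multipliers at such points. Methods that change branches under a descent or trust-region safeguard are developed in [3, 4, 6, 7]. Here we study the full-step method.

### 1.1 Contributions

1. Theorem 3.1 proves uniform convergence if $\kappa<2^{-m}$, for general nonlinear constraints and varying Hessian approximations. The limit is a strict local minimizer, with no assumption on its multipliers. If at most $N$ branches are solved per iteration, then $\kappa<1/N$ suffices.
2. The number of steps of length at least $\tau$ is $O(\log(1/\tau))$, uniformly in $p$. For the exact Hessian it is $O(\log\log(1/\tau))$; see Corollary 3.1.
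3. Theorem 4.1 shows that $2^{-m}$ cannot be replaced by any larger number, whichever QPCC solver is used. It also shows that the hypotheses of [13, Theorem 5.1] do not imply uniform convergence.
4. For the exact Hessian, the uniform radius can be exponentially small in $m$ while $\gamma$ and $\omega$ stay bounded (Corollary 4.1). Moreover, solving each QPCC globally can prevent convergence from every starting point (Example 4.1).

### 1.2 Outline

Section 2 reduces the MPCC to a local normal form and collects stability estimates. Section 3 states the method and proves uniform convergence. Section 4 contains the counterexamples, and Section 5 concludes.

### 1.3 Notation

Norms are Euclidean, and $\mathcal B_r(x)$ is the open ball of radius $r$ around $x$. Superscripts count outer iterations. We write $\|d\|_B=(d^\top Bd)^{1/2}$ whenever $d^\top Bd\geq0$, even if $B$ is indefinite. The pseudoinverse of $J$ is $J^\dagger$.

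## 2 Preliminaries on complementarity-constrained programs

### 2.1 Regularity and a local normal form

A pair is *degenerate* at a feasible point if $G_i=H_i=0$. The point is *S-stationary* if there are multipliers such that

- the gradient in $w$ of $f+\lambda^\top h+\mu^\top g-\xi^\top G-\nu^\top H$ vanishes;
- $\mu\ge0$, $\mu^\top g=0$, and $\xi_iG_i=\nu_iH_i=0$ for all $i$;
- $\xi_i,\nu_i\geq0$ for all degenerate pairs.

Fix an S-stationary point $\bar w$ for $p=0$, together with its multipliers. We collect the constraint functions vanishing at $(\bar w,0)$ in $c=(c_E,c_W,c_P)$, as follows.

- The block $c_E$ contains $-h$, each $-g_i$ with a positive multiplier, the vanishing member of each nondegenerate pair, and each member of a degenerate pair whose multiplier is positive.
- The block $c_P$ contains both members of each of the $m$ fully degenerate pairs.
- The block $c_W$ contains the remaining vanishing functions among the $-g_i$, $G_i$ and $H_i$. Their multipliers are zero.

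The *reduced problem* is

$$
\min_w f(w,p)\quad\text{s.t.}\quad c(w,p)\in D:=\{0\}^{|E|}\times\mathbb R_+^{|W|}\times\{t\in\mathbb R^2\mid 0\le t_1\perp t_2\ge0\}^m. \tag{2}
$$

Let $z=(w,y)$ and $\mathcal L(z,p)=f(w,p)-y^\top c(w,p)$, and let $\bar z=(\bar w,\bar y)$ be the reference point. Put $J(w,p)=\nabla_wc(w,p)^\top$, $\bar J=J(\bar w,0)$ and $A=\nabla^2_{ww}\mathcal L(\bar z,0)$. Since $\bar y$ is supported on $E$,

$$
c(\bar w,0)=0,\qquad \nabla_w\mathcal L(\bar z,0)=0,\qquad \bar y^\top t=0\quad\forall t\in\operatorname{span}D. \tag{3}
$$

Near $(\bar z,0)$, the omitted constraints stay inactive and the positive multipliers stay positive. Hence every S-stationary point of (2) in this neighborhood, extended by zero multipliers, is S-stationary for (1). The same holds for the QPCCs of the two problems when both the linearization point and the new point lie in this neighborhood. We may therefore work with (2).

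A *branch* $\mathcal I$ selects in each of the $m$ pairs a *fixed* member, which must vanish. The other member is *free* and must be nonnegative. This defines $2^m$ convex polyhedral cones $D_{\mathcal I}$ whose union is $D$. Replacing $D$ by $D_{\mathcal I}$ in (2) gives the branch NLP. Its KKT conditions are $\nabla_w\mathcal L(z,p)=0$ and $(c(w,p),y)\in\Gamma_{\mathcal I}$, where

$$
\Gamma_{\mathcal I}=\{(t,y)\mid t\in D_{\mathcal I},\ y^\top t=0,\ y^\top t'\geq0\ \ \forall t'\in D_{\mathcal I}\}.
$$

In particular, free members have nonnegative multipliers. A KKT point of a branch is S-stationary if and only if no pair with two vanishing members has a negative multiplier.

Define $V_{\mathcal I}(w,p)=\{d\mid J(w,p)d\in\operatorname{span}D_{\mathcal I}\}$ and $V_{\mathcal I}=V_{\mathcal I}(\bar w,0)$. The union $\mathcal C=\bigcup_{\mathcal I}V_{\mathcal I}$ is the MPCC strong critical cone. In Sections 2 and 3 we assume the regularity conditions of [13]:

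- **MPCC–LICQ:** $\bar J$ has full row rank.
- **MPCC–SSOSC:** $d^\top Ad>0$ for all $d\in\mathcal C\setminus\{0\}$.

We use two standard facts [10, 16]. A local minimizer satisfying MPCC–LICQ is S-stationary, and an S-stationary point satisfying MPCC–SSOSC is a strict local minimizer.

### 2.2 Stability of branch solutions

At a point $w$, the branch QP with Hessian $B$ is

$$
\min_\Delta\ \nabla_wf(w,p)^\top\Delta+\tfrac12\Delta^\top B\Delta\quad\text{s.t.}\quad t:=c(w,p)+J(w,p)\Delta\in D_{\mathcal I}. \tag{4}
$$

Its KKT conditions are $\nabla_wf+B\Delta=J^\top y$ and $(t,y)\in\Gamma_{\mathcal I}$.

**Lemma 2.1.** *Let $\mathcal H$ be a compact set of symmetric matrices whose quadratic forms are positive on $\mathcal C\setminus\{0\}$. There are $r_0,\sigma>0$ and $C_0\geq1$ such that the following holds for all $w\in\mathcal B_{r_0}(\bar w)$, $\|p\|<r_0$, $B\in\mathcal H$ and all branches $\mathcal I$.*

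*(a) For all $y$ and $d$,*

$$
\|y\|\le C_0\|J(w,p)^\top y\|,\qquad \operatorname{dist}(d,V_{\mathcal I})\le C_0\operatorname{dist}(\bar Jd,\operatorname{span}D_{\mathcal I}).
$$

*Moreover, $d^\top Bd\geq\sigma\|d\|^2$ for $d\in V_{\mathcal I}(w,p)$.*

*(b) The QP (4) has exactly one KKT pair $(\Delta,y)$, and $\|\Delta\|+\|y-\bar y\|\le C_0(\|w-\bar w\|+\|p\|)$.*

*(c) The branch NLP has a KKT point $z_{\mathcal I}(p)=(w_{\mathcal I}(p),y_{\mathcal I}(p))$ such that*

$$
\|z-z_{\mathcal I}(p)\|\le C_0\big(\|\nabla_w\mathcal L(z,p)\|+\|c(w,p)-t\|\big)
$$

*whenever $z=(w,y)\in\mathcal B_{r_0}(\bar z)$, $\|t\|<r_0$ and $(t,y)\in\Gamma_{\mathcal I}$.*

*Proof.* (a) The first two estimates follow from full row rank. By the second, unit vectors of $V_{\mathcal I}(w,p)$ lie within $C_0\|J(w,p)-\bar J\|$ of $V_{\mathcal I}$. The third then follows by compactness.

(b) Let $\rho=\|w-\bar w\|+\|p\|$. The point $\Delta^\circ=-J^\dagger c$ is feasible and has norm $O(\rho)$. The feasible set lies in $\Delta^\circ+V_{\mathcal I}(w,p)$, where the objective is strongly convex. So the minimizer $\Delta$ exists and is the only KKT point, and its multiplier is unique by (a). For $d=\Delta-\Delta^\circ$, (3) gives $\bar y^\top Jd=0$ and $\nabla_w\mathcal L(w,\bar y,p)=O(\rho)$. Comparing objective values yields

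$$
0\geq(\nabla_w\mathcal L(w,\bar y,p)+B\Delta^\circ)^\top d+\tfrac12d^\top Bd\geq-O(\rho)\|d\|+\tfrac\sigma2\|d\|^2.
$$

Thus $\Delta=O(\rho)$, and $J^\top(y-\bar y)=\nabla_w\mathcal L(w,\bar y,p)+B\Delta=O(\rho)$.

(c) Robinson's theorem [15] states that, under LICQ and SSOSC, a parametric NLP with $C^2$ data has exactly one KKT point in a fixed neighborhood for all nearby parameters, and that this point is Lipschitz in the parameter. Apply it to the problem of minimizing $f(w,p)-v^\top w$ subject to $c(w,p)-v'\in D_{\mathcal I}$. The given $z$ is its KKT point for $v=\nabla_w\mathcal L(z,p)$ and $v'=c(w,p)-t$. Define $z_{\mathcal I}(p)$ as its KKT point for $v=0$, $v'=0$. ∎

## 3 SQPCC with warm-started pivoting

### 3.1 Method statement

We solve each QPCC by moving between adjacent branches, starting where the previous iteration stopped. The rule has a tolerance $\theta\geq0$ and a budget $N\in\{1,\dots,2^m\}$.

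At a solution $(\Delta,t,y)$ of (4), call a pair *eligible* if the multiplier $\pi$ of its fixed member is negative and the component of $t$ belonging to its free member is at most $\theta\pi^2$. To *flip* the pair is to exchange the roles of its members. We call $\pi$ the *pivot value* of the flip.

**Algorithm 1.** Given $w^k$, a branch $\mathcal I^k$ and a matrix $B^k$, set $\mathcal I=\mathcal I^k$.

1. Solve (4) with $w=w^k$ and $B=B^k$, obtaining $(\Delta,t,y)$.
2. If there are eligible pairs, update $\mathcal I$ by flipping one with the most negative multiplier.
3. If a flip was made and fewer than $N$ QPs have been solved in this iteration, return to Step 1.
4. Set $\Delta w^k=\Delta$, $w^{k+1}=w^k+\Delta$, $t^{k+1}=t$, $y^{k+1}=y$ and $\mathcal I^{k+1}=\mathcal I$.

For $N=2^m$ the algorithm generates an SQPCC sequence, as we prove below. For smaller $N$ it is a truncated variant, in which a pending flip is carried into the next iteration. Changing branches according to multiplier signs is a standard idea [4, 10, 17], and Fukushima and Tseng [3] use nearly active constraints to avoid spurious limits.

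**Remark 3.1.** An implementation need not know the normal form. Suppose that $B^k\succ0$, that the initial branch fixes a member belonging to $c_E$ in each pair that is not fully degenerate, and that $\theta$ is so small that no pair is eligible at $\bar z$. Near $\bar z$, the same rule applied to all pairs of (1) then flips only fully degenerate pairs and produces the same iterates.

### 3.2 Uniform local convergence

Let $\mathcal H$ be as in Lemma 2.1. We say that $\mathcal H$ satisfies the *$\kappa$-condition*, with $\kappa\geq0$, if

$$
\Big(\sum_jd_j\Big)^\top(A-B)\Big(\sum_jd_j\Big)\le\kappa\Big(\sum_j\|d_j\|_B\Big)^2 \tag{5}
$$

for all $B\in\mathcal H$ and all finite families $d_j\in\mathcal C$. By the triangle inequality, (5) holds if

$$
B\succ0\quad\text{and}\quad A\preceq(1+\kappa)B. \tag{6}
$$

It also holds if $\|A-B\|\le\kappa\sigma$. Thus, for any $\kappa>0$, a sufficiently small closed ball around $A$ is admissible, even if $A$ is indefinite.

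**Theorem 3.1 (uniform local convergence).** *Suppose that MPCC–LICQ and MPCC–SSOSC hold at $\bar z$, that $\theta\geq0$, and that $\mathcal H$ satisfies (5) with*

$$
\kappa N<1.
$$

*Then there is a constant $K$, and for every sufficiently small $r>0$ there is an $\varepsilon>0$, such that the following holds for all $\|p\|<\varepsilon$, $w^0\in\mathcal B_\varepsilon(\bar w)$, all initial branches and all sequences $\{B^k\}\subset\mathcal H$.*

*(i) Algorithm 1 is well defined, with $w^k\in\mathcal B_r(\bar w)$ and $\|y^{k+1}-\bar y\|\le2C_0r$ for all $k$. If $N=2^m$, each $\Delta w^k$ is an S-stationary point of the QPCC.*

*(ii) The iterates $z^k$ converge R-linearly to a point $z^*$ that equals $z_{\mathcal I}(p)$ for some $\mathcal I$. For every $\tau\in(0,1/4]$, at most $K\log(1/\tau)$ indices satisfy $\|\Delta w^k\|\geq\tau$.*

*(iii) If $\theta>0$, then $z^*$ is S-stationary and $w^*$ is a strict local minimizer of (1).*

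*In particular, SQPCC converges uniformly near $\bar z$ if $\kappa<2^{-m}$.*

*Proof.* Part I analyzes the pivoting path within one iteration. Part II derives a Lyapunov function, and Part III uses it to confine the iterates. Part IV counts the steps and identifies the limit.

Below, $C$ denotes constants independent of $r$, $k$, $p$, the initialization and the matrices $B^k$. The symbol $o(1)$ denotes quantities tending to zero as $r\to0$, uniformly in the other data. Put $a_k=\|\Delta w^k\|$. In Parts I and II we assume $\|p\|<r$ and $w^0,\dots,w^k\in\mathcal B_r(\bar w)$. By Lemma 2.1(b), all QP solutions at these points satisfy $\|\Delta\|+\|y-\bar y\|\le2C_0r$.

**Part I.** Write $J=J(w^k,p)$ and $B=B^k$. Let $\mathcal I_1,\dots,\mathcal I_\ell$ be the branches solved in iteration $k$, with solutions $(\Delta_j,t_j,y_j)$. Set $\Delta_0=0$ and $t_0=c(w^k,p)$, and define

$$
\delta_j=\Delta_j-\Delta_{j-1},\qquad e_j=\operatorname{dist}(t_{j-1},D_{\mathcal I_j}),\qquad q(\Delta)=\nabla_w\mathcal L(w^k,\bar y,p)^\top\Delta+\tfrac12\Delta^\top B\Delta.
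$$

The KKT conditions and (3) give $\nabla q(\Delta_j)=J^\top(y_j-\bar y)$ and $(t_j,y_j-\bar y)\in\Gamma_{\mathcal I_j}$. Therefore

$$
q(\Delta_{j-1})-q(\Delta_j)=\tfrac12\delta_j^\top B\delta_j+(y_j-\bar y)^\top t_{j-1}\geq\tfrac12\delta_j^\top B\delta_j-2C_0r\,e_j. \tag{7}
$$

Let $d_j$ be the orthogonal projection of $\delta_j$ onto $V_{\mathcal I_j}$. Since $J\delta_j=t_j-t_{j-1}$ and $\|J-\bar J\|=o(1)$, Lemma 2.1(a) yields

$$
\|\delta_j-d_j\|\le C_0e_j+o(1)\|\delta_j\|. \tag{8}
$$

For $j\geq2$, the branch $\mathcal I_j$ arises from a flip with pivot value $\pi<0$, so $e_j\le\theta\pi^2$. The formerly fixed member is now free, and its new multiplier is nonnegative. Using $J^\top(y_j-y_{j-1})=B\delta_j$, we obtain

$$
0<|\pi|\le\|y_j-y_{j-1}\|\le C\|\delta_j\|,\qquad e_j\le C\|\delta_j\|^2. \tag{9}
$$

For small $r$, (7)–(9) imply $q(\Delta_{j-1})-q(\Delta_j)\geq(\sigma/2-o(1))\|\delta_j\|^2>0$. Each branch QP has a unique solution, so no branch is repeated, even if the loop is run without a budget. Hence, for $N=2^m$, the last solution has no eligible pair. In particular, it is S-stationary for the QPCC.

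**Part II.** Let $k\geq1$. Taylor's theorem and the KKT conditions of the last QP of iteration $k-1$ give

$$
\|c(w^k,p)-t^k\|\le C_1a_{k-1}^2,\qquad \|\nabla_w\mathcal L(z^k,p)\|\le C_1a_{k-1}. \tag{10}
$$

Here $C_1>0$ is independent of $r$, and only $w^{k-1}\in\mathcal B_r(\bar w)$ is needed.

We first bound $e_1$. If iteration $k-1$ did not end with a flip, then $t^k\in D_{\mathcal I_1}$. Otherwise $\operatorname{dist}(t^k,D_{\mathcal I_1})\le\theta\pi^2$, where $\pi$ is the last pivot value. Since $J^\top(y_1-y^k)=\nabla_w\mathcal L(z^k,p)+B\delta_1$, the argument for (9) gives

$$
|\pi|\le\|y_1-y^k\|\le C(a_{k-1}+\|\delta_1\|). \tag{11}
$$

In both cases, $e_1\le C(a_{k-1}^2+\|\delta_1\|^2)$.

Put $\Sigma_k=\sum_j\|\delta_j\|^2$ and $\Omega=\Sigma_k+a_{k-1}^2$. Then $a_k^2\le N\Sigma_k$, $\Omega\le Cr^2$, and $e_j\le C\Omega$ for all $j$. By (8), $\|\delta_j-d_j\|\le o(1)\sqrt\Omega$. Summing (7) thus gives

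$$
q(\Delta w^k)\le-\tfrac12\sum_j\|d_j\|_B^2+o(1)\Omega.
$$

Next, $\Delta w^k=\sum_j\delta_j$ is a sum of at most $N$ terms. By (5) and the Cauchy–Schwarz inequality,

$$
(\Delta w^k)^\top(A-B)\Delta w^k\le\kappa N\sum_j\|d_j\|_B^2+o(1)\Omega. \tag{12}
$$

Continuity of the second derivatives now yields

$$
\begin{aligned}
\mathcal L(w^{k+1},\bar y,p)-\mathcal L(w^k,\bar y,p)&=q(\Delta w^k)+\tfrac12(\Delta w^k)^\top(A-B)\Delta w^k+o(1)a_k^2\\
&\le-\tfrac12(1-\kappa N)\sigma\,\Sigma_k+o(1)\Omega.
\end{aligned}
$$

Define

$$
\eta=\frac{(1-\kappa N)\sigma}{6N},\qquad \Phi_k=\mathcal L(w^k,\bar y,p)+\eta\,a_{k-1}^2,
$$

and take $r$ so small that the last $o(1)$ term is at most $\eta$. Then

$$
\Phi_k-\Phi_{k+1}\geq(2N-1)\eta\,\Sigma_k\geq\eta\,a_k^2. \tag{13}
$$

**Part III.** Let $\psi(w,p)=\mathcal L(w,\bar y,p)+(\eta/C_1)\operatorname{dist}(c(w,p),D)$. This function does not depend on $r$, and (10) gives $\psi(w^k,p)\le\Phi_k$.

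We claim that $\bar w$ is a strict local minimizer of $\psi(\cdot,0)$. Otherwise there are points $w\neq\bar w$, tending to $\bar w$, with $\psi(w,0)\le\bar\psi:=\psi(\bar w,0)$. By (3), they satisfy $\operatorname{dist}(c(w,0),D)=O(\|w-\bar w\|^2)$. As $D$ is a closed cone, any cluster point $d$ of $(w-\bar w)/\|w-\bar w\|$ has $\bar Jd\in D$, so $d\in\mathcal C$. But $\mathcal L(w,\bar y,0)\le\mathcal L(\bar z,0)$ implies $d^\top Ad\le0$, contradicting MPCC–SSOSC.

For small $r$ there is therefore an $\alpha>0$ such that $\psi(\cdot,0)\geq\bar\psi+2\alpha$ on the shell $r\le\|w-\bar w\|\le(1+2C_0)r$. Choose $\varepsilon\le r$ so small that, for all admissible initial data,

$$
\psi(\cdot,p)\geq\bar\psi+\alpha\ \text{ on the shell},\qquad w^1\in\mathcal B_r(\bar w),\qquad \Phi_1<\bar\psi+\alpha.
$$

This is possible by continuity and Lemma 2.1(b). Suppose that $w^0,\dots,w^k\in\mathcal B_r(\bar w)$ with $k\geq1$. Then $\|w^{k+1}-\bar w\|\le(1+2C_0)r$, and (13) gives $\psi(w^{k+1},p)\le\Phi_{k+1}\le\Phi_1$. So $w^{k+1}$ is not in the shell, and hence lies in $\mathcal B_r(\bar w)$. Induction proves (i), and (13) holds for all $k\geq1$.

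**Part IV.** Let $\mathcal I$ be the last branch solved in iteration $k$. Write $z_{\mathcal I}(p)=(w_{\mathcal I},y_{\mathcal I})$ and $t_{\mathcal I}=c(w_{\mathcal I},p)$. Lemma 2.1(c) and (10) give

$$
\|z^{k+1}-z_{\mathcal I}(p)\|+\|t^{k+1}-t_{\mathcal I}\|\le Ca_k. \tag{14}
$$

Both $(t^{k+1},y^{k+1})$ and $(t_{\mathcal I},y_{\mathcal I})$ belong to $\Gamma_{\mathcal I}$. Hence

$$
0\le y_{\mathcal I}^\top t^{k+1}\le-(y^{k+1}-y_{\mathcal I})^\top(t^{k+1}-t_{\mathcal I})\le Ca_k^2.
$$

Now split

$$
\mathcal L(w^{k+1},\bar y,p)=\mathcal L(w^{k+1},y_{\mathcal I},p)+(y_{\mathcal I}-\bar y)^\top c(w^{k+1},p).
$$

The first term is $f(w_{\mathcal I},p)+O(a_k^2)$, by (14) and the KKT conditions at $z_{\mathcal I}(p)$. The second is $O(a_k^2)$, by (3), (10) and the preceding bound. Thus

$$
|\Phi_{k+1}-f(w_{\mathcal I}(p),p)|\le Ca_k^2. \tag{15}
$$

Fix $\rho>0$ and consider the indices $k\geq1$ with $\rho\le a_k\le3\rho$. By (13), the corresponding values $\Phi_{k+1}$ are at least $\eta\rho^2$ apart. By (15), each lies within $9C\rho^2$ of one of at most $2^m$ numbers. Consequently,

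$$
\#\{k\geq1\mid\rho\le a_k\le3\rho\}\le K_0:=2^m(1+18C/\eta)\qquad\forall\rho>0. \tag{16}
$$

We may assume $a_k\le1$. Taking $\rho=3^{-1},3^{-2},\dots$ gives the count in (ii) and shows that $\sum_ka_k<\infty$.

Hence $w^k$ converges. So does $y^k$, by the QP stationarity equation and Lemma 2.1(a). Call the limit $z^*$, and put $f^*=f(w^*,p)$. There are finitely many branches, so (14) forces $z_{\mathcal I}(p)=z^*$ for all large $k$. Then $\Phi_k\downarrow f^*$, and (13) and (15) give

$$
\Phi_{k+1}-f^*\le(C/\eta)(\Phi_k-\Phi_{k+1}).
$$

Thus $\Phi_k-f^*$ decreases geometrically. By (13) and (14), $\|z^{k+1}-z^*\|^2\le C(\Phi_k-f^*)$ for large $k$. This proves (ii).

Finally, let $\theta>0$. Suppose that both members of a pair vanish at $w^*$ and that one of them has a multiplier $\pi^*<0$. For large $k$, the corresponding component of $y^k$ is at most $\pi^*/2$. This member is therefore fixed in the last QP of iteration $k-1$. The component of $t^k$ belonging to the free member tends to zero, so the pair is eligible for large $k$. Iteration $k-1$ thus ends with a flip whose pivot value is at most $\pi^*/2$. This contradicts (11), because $\Sigma_k\to0$ by (13). Hence $z^*$ is S-stationary.

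For small $r$, multipliers that are positive at $\bar z$ are positive at $z^*$, and nondegenerate pairs remain nondegenerate. The strong critical cone of (1) at $z^*$ is thus contained in $\bigcup_{\mathcal I}V_{\mathcal I}(w^*,p)$. Lemma 2.1(a), applied to a small closed ball around $A$, shows that MPCC–SSOSC holds at $z^*$. So $w^*$ is a strict local minimizer. ∎

Estimate (12) explains the factor $N$. A pivoting path lowers the model by about the sum of the squared lengths of its segments. The Hessian error, however, acts on the square of their sum, which may be $N$ times larger. Condition (6) is one-sided, so only underestimated curvature is restricted. Under PULSC, or for $N=1$ and any $m$, the requirement is just $\kappa<1$.

**Example 3.1.** A positive tolerance is needed in (iii). Consider a parametric version of the example of Leyffer and Munson [9]:

$$
\min\ (w_1-p)^2+w_2^2+w_2^3\quad\text{s.t.}\quad0\le w_1\perp w_2\geq0,
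$$

with small $p>0$. Start on the branch $w_1=0$ with $w_2^0>0$, and use the exact Hessian. The branch iterates $w_2^{k+1}=3(w_2^k)^2/(2+6w_2^k)$ stay positive. For $\theta=0$ they converge to the origin, which is not S-stationary. For $\theta>0$, the pair is flipped once the QP solution has $w_2\le4\theta p^2$, and the next QP returns the minimizer $(p,0)$.

### 3.3 The exact Hessian

For exact Hessians, quadratic convergence may be interrupted when the iterates jump from one branch solution to another. Estimate (16) bounds the number of such interruptions independently of $p$.

**Corollary 3.1.** *Suppose that MPCC–LICQ and MPCC–SSOSC hold at $\bar z$, and that the second derivatives in $w$ are locally Lipschitz in $w$, uniformly in $p$. Let $B^k=\nabla^2_{ww}\mathcal L(z^k,p)$. For any $N$, the conclusions of Theorem 3.1 hold for $\|p\|<\varepsilon$ and $z^0\in\mathcal B_\varepsilon(\bar z)$. The convergence is Q-quadratic. Moreover, for $\tau\in(0,1/4]$, at most $K\log\log(1/\tau)$ steps have length at least $\tau$, with $K$ independent of $p$ and $z^0$.*

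*Proof.* Let $\mathcal H$ be a closed ball around $A$ satisfying (5) with $\kappa N<1$. For small $r$, Theorem 3.1(i) shows inductively that $B^k\in\mathcal H$ for all $k$, so the theorem applies.

With the exact Hessian, $\|\nabla_w\mathcal L(z^{k+1},p)\|\le Ca_k\|z^{k+1}-z^k\|$. Hence (14) improves to

$$
\|z^{k+1}-z_{\mathcal I}(p)\|\le Ca_k\|z^{k+1}-z^k\|. \tag{17}
$$

Since $z_{\mathcal I}(p)=z^*$ for large $k$, this gives Q-quadratic convergence.

As in (11), $\|y^{k+1}-y^k\|\le C(a_k+a_{k-1})$. Apply (17) in iterations $k-1$ and $k$, where $k\geq2$. We find a distance $\rho\geq0$ between two of the points $w_{\mathcal I}(p)$ such that

$$
|a_k-\rho|\le C\big(a_k^2+\max(a_{k-1},a_{k-2})^2\big).
$$

Fix this $C$, put $\hat a_k=4Ca_k$, and take $r$ so small that $\hat a_k\le1/2$ for all $k$. If $\hat a_k>\max(\hat a_{k-1},\hat a_{k-2})^2$, then $|a_k-\rho|<a_k/2$. This means $\rho>0$ and $2\rho/3<a_k<2\rho$. There are at most $4^m$ values of $\rho$, so by (16) there are at most $4^mK_0$ such exceptional indices.

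At every other index, $\hat a_k\le\max(\hat a_{k-1},\hat a_{k-2})^2$. After $2j$ consecutive nonexceptional indices, we have $\hat a_k\le2^{-2^j}$. Each run of nonexceptional indices therefore contains $O(\log\log(1/\tau))$ steps of length at least $\tau$. ∎

## 4 Failure of uniform convergence

### 4.1 On globally solved subproblems

A global minimizer of the QPCC may seem the safest choice of step. The following example shows that it cannot replace the pivoting rule, even for $m=1$ and the exact Hessian.

**Example 4.1.** Consider

$$
\min\ \tfrac12\|w\|^2+\sqrt{1+(w_1-w_2)^2}-p(w_1+w_2)\quad\text{s.t.}\quad0\le w_1\perp w_2\geq0.
$$

The objective is strongly convex, and for $p=0$ the origin satisfies the assumptions of Corollary 3.1. Parametrize the feasible set by $s=w_1-w_2$. Up to a constant, the exact-Hessian QPCC objective at $w^k$ is

$$
\tfrac12(1+\varrho)s^2+\varrho\,(s^k)^3s-p|s|,\qquad \varrho=(1+(s^k)^2)^{-3/2}\le1.
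$$

For $p>0$, each global minimizer satisfies $|s^{k+1}|\geq p/2$. If $s^k\neq0$, its sign is opposite to that of $s^k$. Thus, for every $p>0$, the globally solved method fails to converge from every starting point, including the solutions themselves.

### 4.2 On the sharpness of the bound

To rule out every solver, we construct QPCCs with a unique S-stationary point. The construction chains absolute values so that each pair doubles a displacement. This folding idea is familiar from the Klee–Minty cube [8] and from Nesterov's nonsmooth Chebyshev–Rosenbrock functions [5].

Let $m\geq1$ and $w=(u,v)\in\mathbb R^m\times\mathbb R^m$, with the constraints $0\le u\perp v\geq0$. Put $x_j=u_j+v_j$, $s_j=u_j-v_j$ and $s_{m+1}=0$. On the feasible set, $x_j=|s_j|$. For $b>0$ and $\chi>1$, start from $\beta_{m+1}=S_{m+1}=0$ and define, for $j=m,\dots,1$,

$$
\beta_j=b^{j-1}+2b\beta_{j+1},\qquad S_j=1+b^2S_{j+1},\qquad \zeta_j=\frac1{\chi S_j}.
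$$

We abbreviate

$$
S=S_1=\sum_{j=0}^{m-1}b^{2j},\qquad T=2\beta_1=2\sum_{j=0}^{m-1}(2b^2)^j.
$$

For a scalar parameter $p$, let

$$
R_j=x_j+bs_{j+1}-p\beta_j,\qquad F(w,p)=\frac12\sum_{j=1}^mR_j^2-2\sum_{j=1}^m\zeta_ju_jv_j,\qquad B=\nabla^2_{ww}F.
$$

The products $u_jv_j$ vanish on the feasible set. They serve only to make $B$ positive definite.

**Lemma 4.1.** *(a) We have $B\succ0$ and $s_1^2\le\chi S\,w^\top Bw$ for all $w$. If $b^2=3/4$ and $\chi=2$, the eigenvalues of $B$ lie in $[1/96,6]$.*

*(b) Let $\tau\neq0$ and $|\tau|\geq p\geq0$. The problem of minimizing $F(w,p)-\tau s_1$ subject to $0\le u\perp v\geq0$ has exactly one S-stationary point. For each sign of $\tau$, this point is a linear function of $(p,\tau)$, and*

$$
s_1=\operatorname{sign}(\tau)\big(pT+S(|\tau|-p)\big). \tag{18}
$$

*Proof.* (a) Since $4u_jv_j=x_j^2-s_j^2$,

$$
w^\top Bw=\zeta_1s_1^2+\sum_{j=1}^{m-1}\begin{pmatrix}x_j\\ s_{j+1}\end{pmatrix}^{\!\top}\begin{pmatrix}1-\zeta_j&b\\ b&b^2+\zeta_{j+1}\end{pmatrix}\begin{pmatrix}x_j\\ s_{j+1}\end{pmatrix}+(1-\zeta_m)x_m^2.
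$$

We have $0<\zeta_j<1$, and the $j$th block has determinant

$$
\zeta_j\zeta_{j+1}(\chi S_j-b^2\chi S_{j+1}-1)=(\chi-1)\zeta_j\zeta_{j+1}>0.
$$

This proves the first two claims. For $b^2=3/4$ and $\chi=2$, we have $\zeta_j\in[1/8,1/2]$. Each block then has determinant at least $1/64$ and trace at most $3$, so its eigenvalues lie in $[1/192,3]$. It remains to use $\|x\|^2+\|s\|^2=2\|w\|^2$.

(b) By (a), a global minimizer exists. It is S-stationary because MPCC–LICQ holds everywhere.

For uniqueness, set $R_0=-\tau/b$. The partial derivatives of the objective in $u_j$ and $v_j$ are $R_j+bR_{j-1}-2\zeta_jv_j$ and $R_j-bR_{j-1}-2\zeta_ju_j$. Thus a feasible point is S-stationary exactly when, for all $j$,

$$
\operatorname{sign}(s_j)R_j=-bR_{j-1}\ \text{ if }s_j\neq0,\qquad R_j\geq b|R_{j-1}|\ \text{ if }s_j=0. \tag{19}
$$

In both cases $|R_j|\geq b|R_{j-1}|$, so $|R_j|\geq b^{j-1}|\tau|>0$.

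We show by downward induction that $R_{j-1}s_j\le0$ and $|s_j|\geq2p\beta_j$. This is trivial for $j=m+1$. If it holds for $j+1$, then

$$
|s_j|=p\beta_j+R_j-bs_{j+1}=p\beta_j+\operatorname{sign}(R_j)\big(|R_j|+b|s_{j+1}|\big). \tag{20}
$$

The last bracket is positive and at least $pb^{j-1}+2pb\beta_{j+1}=p\beta_j$. If $R_j<0$, then (20) forces $s_j=0$, which contradicts (19). Hence $R_j>0$, and (20) gives $s_j\neq0$ and $|s_j|\geq2p\beta_j$. Now (19) gives $R_{j-1}s_j<0$, completing the induction.

It follows that $R_j=b^{j-1}|\tau|$ for all $j\geq1$, that $s_1$ has the sign of $\tau$, and that $s_j<0$ for $2\le j\le m$. Equation (20) becomes

$$
|s_j|-2p\beta_j=b^{j-1}(|\tau|-p)+b\big(|s_{j+1}|-2p\beta_{j+1}\big).
$$

This recursion determines the point and yields (18). ∎

Now consider the MPCC

$$
\min_w\ F(w,p)+\frac{s_1^2}{2T}\quad\text{s.t.}\quad0\le u\perp v\geq0. \tag{21}
$$

Its objective is a strongly convex quadratic, whose Hessian $A$ does not depend on $p$. For $p=0$, the origin is the solution. It satisfies MPCC–LICQ and MPCC–SSOSC, and all $m$ pairs are fully degenerate.

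**Theorem 4.1 (sharpness).** *Let $m\geq1$, and apply SQPCC with $B^k=B$ to (21).*

*(i) For $p=0$, every SQPCC sequence converges to the origin, from any starting point.*

*(ii) For every $p>0$ and every starting point with $|s_1^0|\geq pT$, there is exactly one SQPCC sequence. It tends to a cycle of period two and does not converge. Hence SQPCC does not converge uniformly near the origin.*

*(iii) For every $\kappa>2^{-m}$, one can choose $b$ and $\chi$ so that $0\prec B\preceq A\preceq(1+\kappa)B$.*

*(iv) For $b^2=3/4$ and $\chi=2$, the eigenvalues of $B$ lie in $[1/96,6]$, and $\|A-B\|\le(2/3)^{m-1}$.*

*Proof.* In the variable $w=w^k+\Delta$, the QPCC objective equals $F(w,p)+s_1^ks_1/T$ up to a constant. This is the problem of Lemma 4.1(b) with $\tau=-s_1^k/T$. If $s_1^k\neq0$ and $|s_1^k|\geq pT$, the next iterate is therefore unique, and

$$
s_1^{k+1}=-\operatorname{sign}(s_1^k)\Big(pT+\frac ST\big(|s_1^k|-pT\big)\Big).
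$$

Since $0<S/T\le1/2$, these conditions persist, the sign alternates, and $|s_1^k|\to pT$.

For $p>0$, Lemma 4.1(b) shows that the even and odd iterates have distinct limits. The admissible starting points approach the origin as $p\downarrow0$, which proves (ii). For $p=0$, the same argument gives $w^k\to0$ if $s_1^0\neq0$. If $p=0$ and $s_1^0=0$, any S-stationary point of the QPCC satisfies $w^\top Bw=0$, so all later iterates vanish. This proves (i).

By Lemma 4.1(a),

$$
0\le w^\top(A-B)w=\frac{s_1^2}T\le\frac{\chi S}T\,w^\top Bw.
$$

As $b\to\infty$, we have $S/T\to2^{-m}$. Taking $b$ large and $\chi$ close to one gives (iii). Finally, $\|A-B\|=2/T$, and $T\geq2(3/2)^{m-1}$ for $b^2=3/4$. This gives (iv). ∎

In case (iv), the branch problems are bound-constrained QPs whose Hessians have spectra in a fixed positive interval. Their sensitivity constant $\gamma$ is therefore bounded independently of $m$. For large $m$, the Hessian error is far below $1/(3\gamma)$, and the hypotheses of [13, Theorem 5.1] hold at the origin. Statement (i) agrees with that theorem, while (ii) shows that its conclusion is not stable under perturbation. On any fixed convex polyhedron, by contrast, SQP with the same $A$ and $B$ reduces the error in the $B$-norm by a factor of at most $96(2/3)^{m-1}$ per step, for every $p$.

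**Example 4.2.** For $m=1$ and $\chi=2$, problem (21) is, up to a constant,

$$
\min\ \tfrac12(u-p)^2+\tfrac12(v-p)^2+\tfrac14(u-v)^2\quad\text{s.t.}\quad0\le u\perp v\geq0,
$$

and $B$ is the identity. For $p>0$, the minimizers are $(2p/3,0)$ and $(0,2p/3)$. The only SQPCC sequence starting at $(2p,0)$ alternates between $(2p,0)$ and $(0,2p)$. Condition (5) holds with $\kappa=1/2$, so the strict inequality in Theorem 3.1 is needed. For $N=1$ that theorem applies. Thus the truncated method converges on this example, although solving the subproblems to S-stationarity forces a cycle.

### 4.3 On the size of the uniform radius

For the exact Hessian, a uniform radius exists by Corollary 3.1. It cannot, however, be bounded below in terms of conditioning and nonlinearity alone.

**Corollary 4.1.** *For every $m\geq1$ there is an MPCC with the constraints $0\le u\perp v\geq0$, $u,v\in\mathbb R^m$, and the following properties. The Hessian of the objective has eigenvalues in $[1/96,8]$ and Lipschitz constant at most $2\sqrt2$ everywhere. Every uniform radius of exact-Hessian SQPCC at the nominal solution is at most $(2/3)^{m-1}$.*

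*Proof.* Take $b^2=3/4$ and $\chi=2$, and let $f=F+\varphi(s_1)$, where

$$
\varphi(0)=\varphi'(0)=0,\qquad \varphi''(s)=\max(2/T-|s|,0).
$$

The nominal solution is the origin, with zero multipliers. The bounds on the Hessian follow from Lemma 4.1(a), $T\geq2$ and $\|\nabla s_1\|=\sqrt2$.

Let $p=2/T^2$. If $|s_1^k|\geq2/T$, then $\varphi''(s_1^k)=0$ and $\varphi'(s_1^k)=p\operatorname{sign}(s_1^k)$. The exact-Hessian QPCC is thus the problem of Lemma 4.1(b) with $\tau=-p\operatorname{sign}(s_1^k)$. Its only S-stationary point has $s_1^{k+1}=-(2/T)\operatorname{sign}(s_1^k)$.

Hence no SQPCC sequence converges from the point with $u_1=2/T$ and all other components zero. Since also $p\le2/T$, every uniform radius is at most $2/T\le(2/3)^{m-1}$. ∎

## 5 Conclusions and future work

Fully degenerate pairs do not obstruct local convergence of SQPCC for a fixed problem. Under perturbation, however, each such pair halves the Hessian error that can be tolerated in the worst case. Below the threshold $2^{-m}$, warm-started pivoting converges to a local minimizer with a radius and an iteration bound independent of the parameter. Above it, there are problems on which no choice of S-stationary subproblem solutions avoids cycling. Two remedies follow from Theorem 3.1: use a Hessian approximation that dominates the exact Hessian, or limit the number of branches solved per iteration.

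Several questions remain open. The borderline case $\kappa=2^{-m}$ in (5) is settled here only for $m=1$. Our iteration bounds contain constants exponential in $m$, and we have not determined whether this is necessary. Finally, the cycles in Theorem 4.1 have diameter proportional to the perturbation, so they are compatible with bounded tracking errors. It would be useful to know whether they can cause persistent switching in closed-loop control.
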